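# Lower Bounds on the Computation per Sample in Sampled-Data Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast schemes for model predictive control (MPC), such as the sampled-data primal-dual gradient controller, keep the work per sample small and accept brief constraint violations. This paper asks whether a better algorithm could avoid that compromise for every linear plant. We construct one fully actuated linear plant and one polytope of mixed state–input constraints, with the origin in its interior, that force the sampled-data system to execute a universal Turing machine from suitable initial states. For this system, no multitape Turing machine approximates a feasible first input to constant accuracy in $O(N^{1-\delta}\ell^{c})$ steps, for any $\delta,c>0$. Here $N$ is the horizon length and $\ell$ is the bit length of the state and $N$. The bound is unconditional, and it also holds for a fixed prediction time with constraints imposed between samples. For an infinite horizon with constraints at the sampling instants, no algorithm exists at all. The hard states lie on the boundary of the feasible set. For two other fixed plants, we show that high-accuracy optimization is NP-hard even at strictly feasible states, when the horizon length and tolerance are written in binary.

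## 1 Introduction

Model predictive control (MPC) is valued mainly because it handles constraints. For a linear plant it requires only convex optimization, but that optimization must finish within one sampling period. Its worst-case duration therefore decides whether the controller can be deployed.

Several approaches reduce this duration. Explicit MPC moves the work offline [1]. Time-distributed optimization limits the number of iterations per sample [2,3]. Adaptive grids reduce the number of decision variables [4]. Parallel methods compute a Newton step in time logarithmic in the horizon length [5], and recent solvers distribute their iterations over the horizon [6].

Our starting point is instant MPC [7], in the sampled-data form of Moriyasu, Kawaguchi and Kashima [8]. Their controller takes one primal-dual gradient (PDG) step per sample, and they prove its stability by a dissipation inequality. They single out the maximum solver time as a central obstacle to implementation. They also observe that their controller briefly violates the inequality constraints, and that the available remedies bring optimization back.

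This raises a question about all controllers. Once the plant and the constraints are fixed, an MPC problem is specified by the state and the horizon length $N$. These data may occupy only $O(\log N)$ bits, so the size of the input does not force a controller to visit all $N$ stages. Can constraint fulfillment then be achieved with much less work than one pass over the horizon?

The hardness results that we know of do not answer this question. Linear programming is P-complete [9], and finite-horizon Markov decision problems with a binary horizon are EXP-complete [10], but in both cases the model grows with the instance. Fixed systems can simulate Turing machines when their dynamics are nonlinear [11]. For linear plants, reachability is undecidable with nonconvex input sets, and it is as hard as the positivity problem for linear recurrences with convex ones [12]. Termination of linear-constraint loops is undecidable over the integers when an irrational coefficient is allowed [13]. Our setting has a fixed linear plant, rational data, real variables and convex constraints.

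The main contribution is a negative answer for one specially constructed plant and polytope (Theorem 1). On the boundary of its feasible set, even a rough approximation of a feasible first input cannot be found by a Turing machine in time $N^{1-\delta}$ times a polynomial in the input length. No complexity conjecture is needed. Efficient parallelization over the horizon is impossible unless $\mathrm{NC}=\mathrm{P}$. With an infinite horizon and constraints at the sampling instants, the task is not computable.

A second contribution concerns strictly feasible states. It is NP-hard to compute many digits of the optimal input of a fixed sampled-data problem with polytopic constraints and a binary horizon length (Theorem 2). With convex quadratic constraints, the same holds for the optimal value of a fixed continuous-time problem (Theorem 3).

The proof of Theorem 1 uses primal-dual dissipativity to design the *constraints*. Dual variables are placed in the plant state, and linear inequalities make a duality gap grow exponentially whenever the state departs from a prescribed nonlinear recursion. Several ingredients are borrowed:

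- The encoding of stacks comes from [11].
- Piecewise affine maps are represented by convex optimization in [14], and a related convexification is used in [10].
- Expressing optimality as primal-dual feasibility with zero gap is classical.
- The passage to continuous time uses the sampling zero of the double integrator [15].

Section 2 states the problems, and Section 3 collects known tools. Section 4 gives the constructions and the lower bounds. Section 5 contains an example that can be checked by hand, and Section 6 discusses the limitations.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, $(v)_i$ for the $i$-th element of $v$, and $\mathbf 1$ for the vector of ones. PWA means continuous and piecewise affine, with finitely many pieces and rational coefficients. Polytopes are bounded and rational. Rational numbers are represented by pairs of binary integers. In estimates, $C$ is a constant that is independent of the instance and may change from line to line.

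## 2 Problem Statement

Consider the plant
$$\dot x=A_{\rm c}x+B_{\rm c}u$$
with rational matrices. It is driven through a zero-order hold with period $\Delta t\le1$. Thus $u(t)=u_k$ on $[k\Delta t,(k+1)\Delta t)$, and we write $x_k=x(k\Delta t)$. Let $\mathcal Z$ be a polytope with the origin in its interior.

**Problem 1 (Optimal control problem).** Given $x_0$ and $N$,
$$\text{minimize}\quad J=\Delta t\sum_{k=0}^{N-1}\big(\|x_k\|^2+\|u_k\|^2\big)+\|x_N\|^2\quad\text{s.t.}\quad (x_k,u_k)\in\mathcal Z,\quad 0\le k<N .$$

We consider three settings.

- **(S1)** The period $\Delta t$ is any fixed rational number in $(0,1]$.
- **(S2)** The prediction time is fixed: $\Delta t=1/N$.
- **(S3)** As in (S2), but $(x(t),u(t))\in\mathcal Z$ is required for all $t\in[0,1)$.

In (S1), feasibility is also meaningful for $N=\infty$. The main theorem concerns a task much weaker than Problem 1.

**Problem 2 (Constraint fulfillment).** Given $N$ and a rational state $x_0$ for which a feasible input sequence exists, return a number within $1/2$ of $(u_0)_1$ for some feasible input sequence.

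We denote the bit length of $(x_0,N)$ by $\ell$. Any controller that keeps the constraints for $N$ steps from every feasible state solves Problem 2 when it computes its first input. This holds whatever its structure or performance.

## 3 Preliminaries

### 3.1 Results from Complexity Theory

We use the following known facts. The complexity classes and (F1)–(F2) can be found in [16].

- **(F1)** There is a universal multitape Turing machine $U$ with logarithmic overhead. For every multitape machine $T$, there are a binary prefix $\langle T\rangle$ and a constant $C_T$ as follows. If $T$ decides $w$ within $t\ge|w|+2$ steps, then $U$ gives the same answer on $\langle T\rangle w$ within $C_T\,t\log t$ steps. By diagonalization, no decidable set contains all words accepted by $U$ and no word rejected by $U$.
- **(F2)** For each $\delta\in(0,1)$, some language is decidable in $O(2^n)$ steps on inputs of length $n$, but not in $O(2^{(1-\delta)n})$ steps.
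- **(F3)** Given integers $0\le a<b$ and $c\ge1$ in binary, it is NP-complete to decide whether $n^2\equiv a\pmod b$ for some integer $n\in[0,c]$ [17].
- **(F4)** Let $\vartheta\in(0,1)$ satisfy $e^{2\pi i\vartheta}=(3+4i)/5$. Then $|k\vartheta-j|\ge(2k)^{-C}$ for all integers $k\ge1$ and $j$. This follows from the lower bound for linear forms in logarithms [18], since $(3+4i)/5$ is not a root of unity.

### 3.2 Piecewise Affine Simulation

We recall the encoding of [11] in the form needed below. A binary word $w$ is represented by
$$\sigma(w)=\sum_{j=1}^{|w|}(2w_j+1)4^{-j}\in\{0\}\cup[\tfrac14,\tfrac12]\cup[\tfrac34,1].$$
Define PWA maps $\varphi:\mathbb R\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R^2$ by
$$(\varphi(\sigma),\psi(\sigma))=\begin{cases}(0,\,(0,0)) & \sigma\le 1/12,\\ (4\sigma-1,\,(1,0)) & 1/6\le\sigma\le 7/12,\\ (4\sigma-3,\,(0,1)) & \sigma\ge 2/3,\end{cases}$$
with linear interpolation in between. The map $\varphi$ removes the first symbol, and $\psi$ reports that symbol. Near every $\sigma(w)$, the map $\varphi$ is affine and $\psi$ is constant.

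Replace each tape of $U$ by two stacks. Let the machine first copy its input from a stream that delivers one symbol per step. These changes preserve (F1), and we count the steps of $U$ in this form. Its accepting and rejecting states are absorbing.

A configuration is encoded by $y\in[0,1]^{d-1}$. Stacks are encoded by $\sigma$, the initial control state by the zero vector, and the other control states by unit vectors. The initial configuration is therefore $y=0$.

Once the incoming symbol, the control state and the top symbols are fixed, one step is an affine map $\Psi^j$ on a compact box $\mathcal B_j$. These finitely many boxes are disjoint. For a large integer $K_0$, the componentwise maximum
$$\Psi=\max_j\big(\Psi^j-K_0\operatorname{dist}_1(\cdot,\mathcal B_j)\mathbf 1\big)$$
agrees with $\Psi^j$ on $\mathcal B_j$. Each component of $\Psi$ is a difference of convex PWA functions, because adding $K_0\sum_j\operatorname{dist}_1(\cdot,\mathcal B_j)$ makes it convex.

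With $s=(\sigma,y)\in\mathbb R^d$, the run of $U$ on $w$ is
$$s^*_{k+1}=f(s^*_k),\qquad s^*_0=(\sigma(w),0),\qquad f(\sigma,y):=\big(\varphi(\sigma),\Psi(\psi(\sigma),y)\big).\tag{1}$$
This orbit stays in $[0,1]^d$. Two of its coordinates, $s^{\rm acc}$ and $s^{\rm rej}$, indicate acceptance and rejection.

## 4 Method

We first enforce (1) by linear inequalities, and then realize those inequalities in a sampled-data system.

### 4.1 Constraint Design

**Lemma 1.** There is a PWA function of the form $h(\sigma,y)=h_1(\sigma)+h_2(\psi(\sigma),y)$ such that $h+\lambda^\top f$ is convex whenever $\|\lambda\|_\infty\le1$. The function $h_1$ is affine near every $\sigma(w)$.

*Proof.* Write $(\Psi)_i=P_i-Q_i$ with convex PWA functions $P_i,Q_i$, and set $h_2=\sum_i(P_i+Q_i)$. For $\lambda=(\lambda_\sigma,\lambda_y)$, the function $h_2+\lambda_y^\top\Psi$ is convex. It is a maximum of affine functions whose slopes are bounded uniformly in $\lambda$.

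Substitute $\psi(\sigma)$ into each of these affine functions and add $\lambda_\sigma\varphi(\sigma)$. The result is an affine function of $y$ plus a piecewise affine function of $\sigma$. The slope of the latter jumps only on $\mathcal K=\{1/12,1/6,7/12,2/3\}$, and the jumps are uniformly bounded. Adding $h_1(\sigma)=K_1\sum_{c\in\mathcal K}|\sigma-c|$ with a large integer $K_1$ makes every jump positive. Hence $h+\lambda^\top f$ is a maximum of convex functions. ∎

Let the integer $M\ge1$ bound the $\infty$-norm of all subgradients of these convex functions. Let $K\ge1$ be a Lipschitz constant of $f$ in the 1-norm. Fix a rational $\beta>0$ with
$$\beta K\le1,\qquad 32\,dM\beta\le1 .$$

We append to $s$ a dual vector $\lambda\in\mathbb R^d$ and three scalars $\gamma,\chi,\eta$. The scalar $\gamma$ will track $\lambda^\top s$. The scalar $\chi$ will hold a prediction of the answer, and $\eta$ will allow that prediction to be set only at the first step.

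Put $z=(s,\lambda,\gamma,\chi,\eta)$. Let $\mathcal R$ be the set of pairs $(z,z')$ satisfying
$$s,s'\in[0,1]^d,\qquad \|\lambda\|_\infty,\|\lambda'\|_\infty\le M,\qquad |\gamma|,|\gamma'|\le dM,\tag{2}$$
$$\gamma-\beta\gamma'\ \ge\ h(s)+\|s'-f(s)\|_1+\max_{\bar s\in[0,1]^d}\big\{\lambda^\top\bar s-h(\bar s)-\beta\lambda'^\top f(\bar s)\big\},\tag{3}$$
$$0\le\eta\le1,\qquad \eta'=0,\qquad |\chi'-\chi|\le\eta,\qquad 2s^{\rm acc}-1\le\chi\le1-2s^{\rm rej}.\tag{4}$$
A *path* is a sequence whose consecutive pairs belong to $\mathcal R$.

**Lemma 2.** The set $\mathcal R$ is a polytope. On $\mathcal R$, the storage function $S(z)=\lambda^\top s-\gamma$ satisfies
$$\beta S(z')-S(z)\ \ge\ \tfrac12\|s'-f(s)\|_1 .\tag{5}$$

*Proof.* By Lemma 1, the function
$$h(s)+\|s'-f(s)\|_1=\max_{\mu\in\{-1,1\}^d}\big\{h(s)+\mu^\top f(s)-\mu^\top s'\big\}$$
is convex and PWA in $(s,s')$.

Subdivide $[0,1]^d$ into polytopes on which both $h$ and $f$ are affine. The maximum in (3) is attained at a vertex of this fixed subdivision, so it is convex and PWA in $(\lambda,\lambda')$. Thus (3) is a finite system of rational linear inequalities. Boundedness follows from (2) and (4).

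Choosing $\bar s=s$ in (3) and rearranging gives
$$\beta S(z')-S(z)\ge\|s'-f(s)\|_1+\beta\lambda'^\top(s'-f(s)).$$
Since $\beta M\le1/2$, inequality (5) follows. ∎

If $S$ starts at zero, any departure from (1) makes it grow exponentially, while (2) keeps it bounded. It remains to show that a path exists. Dual variables generally depend on the entire future, but the initial state must be computable without running the machine. The special form of $h$ resolves this difficulty.

Let $\sigma_k=\varphi^k(\sigma(w))$, and define
$$\bar\lambda=\sum_{k=0}^{|w|}(4\beta)^k h_1'(\sigma_k),\qquad z(w)=\big((\sigma_0,0),\ (\bar\lambda,-M\mathbf 1),\ \bar\lambda\sigma_0,\ 0,\ 1\big).\tag{6}$$
The slope $h_1'(\sigma_k)$ depends only on the next symbol of $w$, or on the end of the word having been reached. Hence $z(w)$ has $O(|w|+1)$ bits and is computable in NC, in particular in polynomial time.

**Proposition 1.** For every word $w$, the following statements hold.

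a) An infinite path starts at $z(w)$.

b) If $U$ accepts $w$ within $n-1$ steps, every path $z_0,\dots,z_n$ from $z(w)$ has $\chi_1\ge3/4$. If $U$ rejects $w$ within $n-1$ steps, every such path has $\chi_1\le-3/4$.

c) Let $z^-(w)$ be obtained from $z(w)$ by setting $\chi=-1$ and $\eta=0$. An infinite path starts at $z^-(w)$ if and only if $U$ does not accept $w$.

*Proof.* (a) Choose vectors $\lambda_k$ with
$$\lambda_k\in\partial\big(h+\beta\lambda_{k+1}^\top f\big)(s_k^*),\qquad\|\lambda_k\|_\infty\le M .\tag{7}$$
Backward recursion gives such vectors on every finite horizon. The conditions are closed, so compactness gives an infinite sequence.

Put $\gamma_k=\lambda_k^\top s_k^*$. By (7), the maximum in (3) is attained at $\bar s=s_k^*$. Therefore (2) holds, and (3) holds with equality.

Since $\psi$ is constant near $\sigma_k$, the first component of (7) reads
$$(\lambda_k)_1=h_1'(\sigma_k)+\beta\varphi'(\sigma_k)(\lambda_{k+1})_1 .$$
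Here $\varphi'(\sigma_k)=4$ for $k<|w|$, and $\varphi'(\sigma_{|w|})=0$. Hence $(\lambda_0)_1=\bar\lambda$, whatever the machine does later.

Now replace the other components of $\lambda_0$ by $-M$. The corresponding components of $s_0^*$ vanish, and those of $\bar s$ are nonnegative. The replacement therefore changes neither $\gamma_0$ nor the maximum in (3).

Finally, for $k\ge1$, set $\eta_k=0$. Set $\chi_k=1$ if $U$ accepts $w$, and $\chi_k=-1$ otherwise. Then (4) holds.

(b) Let $D_k=\|s_{k+1}-f(s_k)\|_1$. We have $S(z_0)=0$ and $S(z_n)\le2dM$. Multiplying (5) by $\beta^k$ and summing gives
$$\sum_{k<n}\beta^kD_k\le4dM\beta^n .$$
Consequently, for $k\le n$,
$$\|s_k-s_k^*\|_1\le\sum_{j<k}K^{k-1-j}D_j\le\beta^{1-k}\sum_{j<k}\beta^jD_j\le4dM\beta^{\,n-k+1}\le\tfrac18 .\tag{8}$$
If $U$ has accepted by step $n-1$, then $s_{n-1}^{\rm acc}\ge7/8$. By (4), $\chi_1=\chi_{n-1}\ge3/4$. Rejection is symmetric.

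(c) If $U$ does not accept $w$, use the path from (a) with $\chi\equiv-1$ and $\eta\equiv0$. If it accepts, (8) and (4) force $\chi_k\ge3/4$ at some step, whereas $\eta\equiv0$ forces $\chi\equiv-1$. ∎

### 4.2 Sampled-data System

The plant and the polytope must not depend on $\Delta t$. We achieve this by letting the zero-order hold supply the clock.

Write $\mathcal R=\{(z,z'):Fz+Gz'\le g\}$. Let the integer $L$ bound both $\|z'-z\|_\infty$ and $\|(F-G)(z'-z)\|_\infty$ on $\mathcal R$.

The plant state consists of two vectors $v,p$ of the same dimension as $z$, three scalars $\nu,\kappa,\xi$, and a vector $\theta=(\theta_0,\dots,\theta_3)$. Its dynamics are
$$\dot v=u_v,\quad\dot p=v+u_p,\quad\dot\nu=u_\nu,\quad\dot\kappa=\nu+u_\kappa,\quad\dot\xi=u_\xi,\quad\dot\theta=u_\theta .\tag{9}$$
Thus $A_{\rm c}^2=0$ and $B_{\rm c}=I$. We order the coordinates so that $(u)_1$ is the $\chi$-component of $u_v$.

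The set $\mathcal Z$ is defined by
$$\max\big\{|u_\xi|,\ \|u_\theta\|_\infty,\ |u_\nu+\theta_1|,\ -\kappa,\ \kappa-\theta_3,\ \|p\|_\infty-L\kappa\big\}\le1-\xi,\tag{10}$$
$$Fv-G(v+2u_p)-\theta_0g-L(\theta_2-\nu-u_\kappa)\mathbf 1\le(1-\xi)\mathbf 1,\tag{11}$$
and by $\|(x,u)\|_\infty\le R$ for a sufficiently large integer $R$. It is a polytope with the origin in its interior.

Given $z_0$, define the initial state $x(z_0)$ by
$$v=\Delta t\,z_0,\quad p=0,\quad\nu=\kappa=0,\quad\xi=1,\quad\theta=\begin{cases}(\Delta t,0,0,0)&\text{in (S1), (S2)},\\(\Delta t,1,\Delta t/2,\Delta t^2/8)&\text{in (S3)}.\end{cases}$$

**Lemma 3.** In each setting, the following statements hold for $N\ge2$, including $N=\infty$ in (S1).

a) If an infinite path starts at $z_0$, then $x(z_0)$ is feasible.

b) For every feasible input sequence from $x(z_0)$, the vectors $z_k=v_k/\Delta t$, $0\le k<N$, form a path. Moreover, $(u_0)_1=\chi_1-\chi_0$.

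*Proof.* (a) On the $k$-th interval, apply
$$u_v=z_{k+1}-z_k,\quad u_p=-\tfrac{\Delta t}{2}(z_k+z_{k+1}),\quad u_\nu=-\theta_1,\quad u_\kappa=\theta_2-\nu_k,\quad u_\xi=0,\quad u_\theta=0 .$$
With $\tau=t-k\Delta t$, integration gives
$$v=\Delta t\,z_k+\tau u_v,\quad p=-\tfrac12\tau(\Delta t-\tau)u_v,\quad\kappa=\tfrac12\theta_1\tau(\Delta t-\tau),\quad\nu=-\theta_1t .$$
The left-hand side of (11) equals
$$\Delta t\,(Fz_k+Gz_{k+1}-g)+\tau\big((F-G)u_v-L\theta_1\mathbf 1\big).$$
Hence (10) and (11) hold at $\tau=0$ in every setting, and for all $\tau\in[0,\Delta t)$ in (S3).

All variables are bounded independently of the path, $N$ and $\Delta t$. In particular, $\nu=0$ in (S1) and (S2), and $|\nu|\le1$ in (S3). This determines $R$.

(b) Since $\xi$ starts at 1, constraint (10) keeps $\xi$ and $\theta$ constant and imposes $u_\nu=-\theta_1$.

We claim that $\kappa_k=0$ for $k<N$. In (S1) and (S2), this follows from $\theta_3=0$. In (S3), $\ddot\kappa=-1$ on each sampling interval, so the midpoint value of $\kappa$ exceeds the mean of its endpoint values by $\Delta t^2/8$. Since $0\le\kappa\le\Delta t^2/8$, both endpoint values vanish.

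It follows from (10) that $p_k=0$ for $k<N$. For $k\le N-2$, integrating (9) over one interval therefore gives
$$\nu_k+u_{\kappa,k}=\theta_2,\qquad v_{k+1}=-(v_k+2u_{p,k}).$$
Thus (11) at time $k\Delta t$ is exactly $Fz_k+Gz_{k+1}\le g$. Finally, $u_{v,0}=(v_1-v_0)/\Delta t=z_1-z_0$. ∎

### 4.3 Computation per Sample

**Theorem 1.** For the plant (9) and the polytope $\mathcal Z$ above, the following statements hold in each of (S1), (S2) and (S3).

a) For all $\delta,c>0$, no multitape Turing machine solves Problem 2 in $O(N^{1-\delta}\ell^c)$ steps.

b) Unless $\mathrm{NC}=\mathrm{P}$, no logspace-uniform family of Boolean circuits solves Problem 2 with size polynomial and depth polylogarithmic in $N+\ell$.

c) Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, no family of Boolean circuits of size polynomial in $\ell$ solves Problem 2. This holds even if each circuit is designed, with unlimited offline effort, for its own $N$ and $\ell$.

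In (S1) with $N=\infty$, the following also holds.

d) No algorithm solves Problem 2, and feasibility of a given rational state is undecidable.

*Proof.* By Proposition 1 and Lemma 3, the state $x(z(w))$ is feasible for every $w$. If $U$ halts within $N-2$ steps, every feasible sequence has $(u_0)_1\ge3/4$ upon acceptance and $(u_0)_1\le-3/4$ upon rejection. The sign of any answer to Problem 2 is then the answer of $U$. For finite $N$, the instance has length $\ell=O(|w|+\log N)$ and is computable in NC from $w$ and the digits of $N$.

(a) Suppose such a machine exists. We may assume $\delta<1$. Let $T$ decide a language in $O(2^n)$ steps. By (F1), a horizon $N=O(n2^n)$ suffices for $\langle T\rangle w$ when $|w|=n$. The language is therefore decidable in
$$2^{(1-\delta)n}n^{O(1)}=O\big(2^{(1-\delta/2)n}\big)$$
steps. This contradicts (F2).

(b) For a language in P, the required $N$ is polynomial in $|w|$. Composing the reduction with the assumed circuits places the language in NC.

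(c) For a language in EXP, one can choose $N$ as a function of $|w|$ with $\log N$ polynomial in $|w|$. The composed circuits have polynomial size.

(d) An algorithm for Problem 2 would halt on every $x(z(w))$, since all these states are feasible. The sign of its output would separate the accepted words from the rejected ones, contrary to (F1). Moreover, $x(z^-(w))$ is feasible if and only if $U$ does not accept $w$, by Proposition 1(c) and Lemma 3. ∎

**Remark 1.** One sparse PDG step over $N$ stages takes $O(N)$ arithmetic operations. Statement (a) shows that no Turing machine guarantees constraint fulfillment with a smaller exponent of $N$, even if it gives up optimality. In (S2) and (S3), $N$ is the sampling rate. For random-access machines with logarithmic cost, the quadratic simulation in [19] gives (a) with $N^{1/2-\delta}$ in place of $N^{1-\delta}$.

**Remark 2.** In (S1), the feasible set for $N=\infty$ is the maximal control invariant set. A feedback that keeps this set invariant exists by definition. Statement (d) shows that no program evaluates any such feedback on all rational points of the set, even to constant accuracy.

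### 4.4 Strictly Feasible States

The states used above have $\xi=1$, so they lie on the boundary of the feasible set. We now show that high-accuracy optimization is hard well inside that set.

Let $\mathcal V$ be the space of real sequences satisfying the linear recurrence with characteristic polynomial
$$(t-1)^3\big(t^2-\tfrac65t+1\big)^2\big(t^2+\tfrac{14}{25}t+1\big).$$
It is spanned by $1,k,k^2$ and the real and imaginary parts of $e^{2\pi ik\vartheta}$, $ke^{2\pi ik\vartheta}$ and $e^{4\pi ik\vartheta}$. The next lemma is proved in Appendix 1.

**Lemma 4.** From an instance of (F3), one can compute in polynomial time an integer $N\ge2$ and rational initial values of five sequences in $\mathcal V$ whose pointwise maximum $\rho_k$ is nonnegative and has the following property. If the instance is solvable, then $\rho_k\le0.3$ for some $k<N$. Otherwise, $\rho_k\ge0.45$ for all $k<N$.

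**Theorem 2.** There are a controllable plant and a polytope $\mathcal Z$, with the origin in its interior, for which the following task is NP-hard under Turing reductions. Given $x_0$, $N$ and $\varepsilon>0$ in binary, compute the first optimal input of Problem 1 in (S2) to within $\varepsilon$. This remains true for states from which the zero input keeps $(x(t),0)$ in $\tfrac12\mathcal Z$ on $[0,1]$.

*Proof.* Let $\Gamma$ consist of six diagonal copies of the companion matrix of $\mathcal V$, and let $E$ extract the current term from each copy. Then $\|\Gamma^k\|=O(1+k^2)$.

Consider the plant
$$\dot\xi=u_\xi,\qquad\dot y=u_y+r,\qquad\dot v=u_v,\qquad\dot p=v+u_p,$$
where $\xi$ and $y$ are scalars and $r$ is a further scalar input. With the slack $e:=1+u_\xi$, impose
$$\|p\|_\infty\le e,\qquad\|v+2u_p+\Gamma v\|_\infty\le e,\qquad Ev\le(r+e)\mathbf 1,\tag{12}$$
and bound every variable by 10 in absolute value.

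Start from $\xi_0=4$, $y_0=0$ and $p_0=0$. Choose $v_0$ to generate the five sequences of Lemma 4 and a constant $o\in\{0,0.4\}$, all multiplied by a small rational $m>0$. For small $m$, the zero input has the stated margin. We omit the box for now, because the minimizer found below satisfies it.

*Step 1: the optimal slack is zero.* Split $J=J_\xi+J_0$, where $J_\xi$ contains the terms in $\xi$ and $u_\xi$. Let $W^\circ$ be the optimal trajectory on the face $e\equiv0$. On this face, $p_k=0$ and $v_k=\Gamma^kv_0$ for $k<N$. The face contains a trajectory with $J_0\le N^C\|v_0\|^2$. Hence the variables of $W^\circ$ that enter $J_0$ are bounded by $N^C\|v_0\|$.

Let $W$ be any feasible trajectory. For $k\le N-2$,
$$v_{k+1}-\Gamma v_k=2N(p_{k+1}-p_k)-(v_k+2u_{p,k}+\Gamma v_k).$$
By (12), $\|v_k-\Gamma^kv_0\|\le N^C\sum_je_j$ for $k<N$.

Construct $W'$ on the face by keeping $u_y$ and $u_{v,N-1}$, resetting the inputs that the face determines, and raising $r$ where necessary. The variables entering $J_0$ change by at most $N^C\sum_je_j$.

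At $u_\xi\equiv-1$ we have $\xi\ge3$, so $\partial J_\xi/\partial u_{\xi,k}\ge4\Delta t$. Convexity and optimality on the face now give
$$J(W)-J(W^\circ)\ge\nabla J(W^\circ)^\top(W-W')\ge\big(4\Delta t-N^C\|v_0\|\big)\sum_je_j .$$
This is nonnegative for a small $m$ of polynomial bit length. Hence $W^\circ$ is the unique optimum, and it lies inside the box.

*Step 2: the first input is a positively weighted sum.* On the face, $(y,u_y,r)$ decouples from the other variables. Its only constraint is $r_k\ge m\max\{\rho_k,o\}\ge0$.

For fixed $r$, optimality in $u_y$ means that
$$\mu_k:=-u_{y,k}=y_N+\Delta t\sum_{k<j<N}y_j .$$
Eliminating $y$ gives $T\mu=\Delta t^2r$. Here $T$ is the Laplacian of the path on $\{0,\dots,N-1\}$, plus $\Delta t^2I$, plus $\Delta t$ in the last diagonal entry.

This matrix is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence $T^{-1}$ is entrywise nonnegative. For $r\ge0$, the reduced cost has partial derivatives $2\Delta t(r_k+\mu_k)\ge0$. The optimum therefore has $r_k=m\max\{\rho_k,o\}$.

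Let $q$ be the first column of $T^{-1}$. Summing rows $k,\dots,N-1$ of its defining equation gives, for $k\ge1$,
$$q_{k-1}-q_k=\Delta t^2\sum_{j\ge k}q_j+\Delta t\,q_{N-1}.$$
Thus $q_k\le q_{k-1}\le(1+2\Delta t)q_k$. Summing all rows gives $1\le2\Delta t\,q_0$. Since $(1+2/N)^N<7.5$, we obtain $q_k\ge1/(15\Delta t)$. Therefore
$$-u_{y,0}=m\sum_{k<N}\Delta t^2q_k\max\{\rho_k,o\},\qquad\Delta t^2q_k\ge\frac1{15N}.$$

*Step 3: two evaluations decide the instance.* Compare $o=0$ with $o=0.4$. If the instance is unsolvable, the two values of $u_{y,0}$ coincide. If it is solvable, they differ by at least $m/(150N)$. Accuracy $\varepsilon=m/(1000N)$ distinguishes these cases. ∎

Theorem 2 relies on sampling. The formulation in [8] also allows nonlinear convex constraints, and with these the hardness persists without any discretization.

**Theorem 3.** There are a controllable plant with $A_{\rm c}=0$ and a compact set $\mathcal Z$, defined by finitely many rational convex quadratic inequalities and containing the origin in its interior, with the following property. Given $x_0$ and $\varepsilon>0$ in binary, it is NP-hard under Turing reductions to compute
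$$\min\Big\{\int_0^1(\|x\|^2+\|u\|^2)\,dt+\|x(1)\|^2\ :\ x(0)=x_0,\ \ (x(t),u(t))\in\mathcal Z\ \text{a.e.}\Big\}$$
to within $\varepsilon$, where the minimum is over measurable inputs. This remains true when $(x_0,0)\in\tfrac12\mathcal Z$.

The proof is given in Appendix 2.

## 5 Numerical Example

The mechanism of Lemma 2 can be checked by hand for the tent map $f(s)=1-|2s-1|$. Take $h(s)=|2s-1|$, $M=4$ and $\beta=1/8$, which suffices for (5). Constraint (3) becomes the nine linear inequalities
$$\gamma-\tfrac18\gamma'\ \ge\ \max\{1-s',\ s'+4s-3,\ s'-4s+1\}+\max\{-1,\ \tfrac12\lambda-\tfrac18\lambda',\ \lambda-1\}.$$

Consider the two points
$$(s,\lambda,\gamma)=\big(\tfrac25,-\tfrac{24}{17},-\tfrac{48}{85}\big),\qquad(s,\lambda,\gamma)=\big(\tfrac45,\tfrac{40}{17},\tfrac{32}{17}\big).$$
Both have $S=0$. For the transition from the first to the second, both sides of the constraint equal $-4/5$. For the reverse transition, both sides equal $166/85$.

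Alternating between the two points is therefore admissible forever. By (5), every infinite sequence from the first point that satisfies (2) and (3) has $s_k=2/5,\,4/5,\,2/5,\dots$. A convex set of transitions thus forces an orbit that uses both branches of the tent map.

## 6 Conclusion

We have shown that a fixed linear plant with polytopic constraints and a zero-order hold can be forced to carry out an arbitrary computation at one step per sample. For this system, constraint fulfillment on the whole feasible set cannot be achieved on a Turing machine with a sublinear power of the horizon length. For an infinite horizon with constraints at the sampling instants, it cannot be achieved by any algorithm. A general-purpose controller with horizon-independent work per sample must therefore give up either part of the feasible set or exact constraint fulfillment.

These are worst-case results for specially constructed systems with mixed state–input constraints. We have not minimized their dimensions, and they do not satisfy the strict dissipativity assumption of [8]. Theorem 1 concerns exact constraints at boundary states, and its unconditional part does not cover tables precomputed separately for each horizon. Theorems 2 and 3 cover interior states, but they exclude only algorithms that are polynomial in the number of digits, and only if $\mathrm P\ne\mathrm{NP}$. It remains to determine the smallest state dimension at which these obstructions occur.

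## References

[1] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38, 2002.

[2] D. Liao-McPherson, M. M. Nicotra, I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica* 117, 2020.

[3] A. Srikanthan, A. Karapetyan, V. Kumar, N. Matni. Closed-loop analysis of ADMM-based suboptimal linear model predictive control. arXiv:2409.11351, 2024.

[4] G. Pannocchia, J. B. Rawlings, D. Q. Mayne, G. M. Mancuso. Whither discrete time model predictive control? *IEEE Trans. Automat. Control* 60, 2015.

[5] I. Nielsen, D. Axehill. An O(log N) parallel algorithm for Newton step computation in model predictive control. *IFAC World Congress*, 2014.

[6] L. Wu et al. πMPC: A parallel-in-horizon and construction-free NMPC solver. arXiv:2601.14414, 2026.

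[7] K. Yoshida, M. Inoue, T. Hatanaka. Instant MPC for linear systems and dissipativity-based stability analysis. *IEEE Control Systems Letters* 3, 2019.

[8] R. Moriyasu, S. Kawaguchi, K. Kashima. Sampled-data primal-dual gradient dynamics in model predictive control. arXiv:2401.05100, 2024.

[9] D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.

[10] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.

[11] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[12] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019.

[13] A. M. Ben-Amram, S. Genaim, A. N. Masud. On the termination of integer loops. *ACM Trans. Program. Lang. Syst.* 34, 2012.

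[14] A. B. Hempel, P. J. Goulart, J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* 60, 2015.

[15] K. J. Åström, P. Hagander, J. Sternby. Zeros of sampled systems. *Automatica* 20, 1984.

[16] S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[17] K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16, 1978.

[18] A. Baker, G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.* 442, 1993.

[19] S. A. Cook, R. A. Reckhow. Time bounded random access machines. *J. Comput. System Sci.* 7, 1973.

## Appendix 1 Proof of Lemma 4

Put $H=b+c^2$. The instance is solvable if and only if $n_1^2-bn_2=a$ for some integers with $0\le n_1\le c$. Any such solution has $0\le n_2\le H$.

Take consecutive continued-fraction convergents $j_1/k_1$ and $j_2/k_2$ of $\vartheta$ with $k_1<10^3H^2\le k_2$. Set $\omega_i=k_i\vartheta-j_i$. Then
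$$|\omega_1|,|\omega_2|\le1/k_2,\qquad D:=k_1\omega_2-k_2\omega_1\in\{-1,1\}.$$
By (F4), $k_2\le H^C$, and the convergents are computable in polynomial time. Let $N=2Hk_2+1$.

For an integer $k$, let $\omega$ be $k\vartheta$ minus its nearest integer. The vectors $(k_1,j_1)$ and $(k_2,j_2)$ form a basis of $\mathbb Z^2$. Hence there are unique integers $n_1,n_2$ with $k=n_1k_1+n_2k_2$ and $\omega=n_1\omega_1+n_2\omega_2$, namely
$$n_1=D(k\omega_2-k_2\omega),\qquad n_2=D(k_1\omega-k\omega_1).$$

Define $X_k$ and $Y_k$ by replacing $\omega$ in these two formulas with $\sin(2\pi k\vartheta)/(2\pi)$. This replacement changes $\omega$ by at most $7|\omega|^3$. Consequently,
$$|\omega|\le5H/k_2\quad\Longrightarrow\quad|X_k-n_1|,\ |Y_k-n_2|\le875H^3/k_2^2\le10^{-3}/H.\tag{13}$$

Consider the five sequences
$$\pm(X_k^2-bY_k-a),\qquad-X_k,\qquad X_k-c,\qquad\frac{k_2^2}{320H^2}\big(1-\cos2\pi k\vartheta\big).$$
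They belong to $\mathcal V$, and their maximum $\rho_k$ is nonnegative. We use the bounds $8\omega^2\le1-\cos2\pi\omega\le20\omega^2$, which hold for $|\omega|\le1/2$.

Suppose $(n_1,n_2)$ is a solution. Then $k=n_1k_1+n_2k_2$ lies in $[0,N)$ and has $|\omega|\le2H/k_2$. At this $k$, the last sequence is at most $1/4$. By (13), the other four are at most $0.005$.

Conversely, suppose $\rho_k\le1/2$. The last sequence gives $|\omega|\le5H/k_2$, so (13) applies. The third and fourth sequences then give $0\le n_1\le c$. The first two give $|n_1^2-bn_2-a|\le0.505$. This integer must vanish, so the instance is solvable.

Finally, round the initial values to $O(\log H)$ binary places, keeping the first two sequences opposite. Sequences in $\mathcal V$ grow at most quadratically, so this can be done while changing $\rho_k$ by at most $0.01$ for $k<N$. ∎

## Appendix 2 Proof of Theorem 3

*The fixed system.* The real states are $\xi,\delta,m,o,\tau_1,\tau_2,\alpha_1,\alpha_2$. There are also two states $\zeta_1,\zeta_2\in\mathbb C\simeq\mathbb R^2$. The derivative of each state is a separate input. One further input $r$ does not enter the dynamics.

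Let $W$ collect all states and inputs except $\xi$ and $u_\xi$. Let $P(W)$ range over the functions
$$\pm\dot\delta,\quad\pm\dot m,\quad\pm\dot o,\quad\pm\dot\alpha_j,\quad\pm(\dot\tau_j-\alpha_j),\quad\pm\operatorname{Re}(\delta\dot\zeta_j-i\tau_j\zeta_j),\quad\pm\operatorname{Im}(\delta\dot\zeta_j-i\tau_j\zeta_j),$$
$$m-\operatorname{Re}\zeta_j-r,\qquad o-r,\qquad-r\qquad(j=1,2).$$
Define $\mathcal Z$ by $P(W)+\|W\|^2\le1+u_\xi$ for every $P$, together with the bound 10 on the absolute value of each coordinate. The Hessian of each $P$ has norm at most 1, so these constraints are convex. They are strict at the origin.

*Encoding an instance.* Put $H=b+c^2$, and for $t\in[0,1]$ define
$$X(t)=(c+1)t-\tfrac12,\qquad\phi_1=2\pi X,\qquad\phi_2=2\pi(X^2-a)/b,\qquad\rho=\max_j(1-\cos\phi_j).$$
If the instance is solvable, $\rho$ vanishes at some point.

If it is unsolvable, then $\rho\ge2/(9H^2)$ everywhere. Indeed, either $X$ is at distance at least $1/(6H)$ from the integers, or $|X^2-n^2|\le1/2$ for some integer $n\in[0,c]$. In the latter case, $(X^2-a)/b$ is at distance at least $1/(2b)$ from the integers.

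Choose a sufficiently small rational $\delta_0=H^{-C}$ such that $|\dot\phi_j|,|\ddot\phi_j|\le\delta_0^{-1/2}$. Start from
$$\xi=4,\qquad\delta=\delta_0,\qquad m=m_0:=\delta_0^4,\qquad o=\pm m_0/(8H^2),$$
and from rational approximations of $\tau_j=\delta_0\dot\phi_j(0)$, $\alpha_j=\delta_0\ddot\phi_j$ and $\zeta_j=m_0e^{i\phi_j(0)}$. For small $\delta_0$, we have $(x_0,0)\in\frac12\mathcal Z$.

Let $W^\circ$ be the trajectory on which every function listed with a $\pm$ sign vanishes and
$$r^\circ=\max\{0,\ o,\ m_0-\operatorname{Re}\zeta_1,\ m_0-\operatorname{Re}\zeta_2\}.$$
Set $u_\xi^\circ=-1+\|W^\circ\|^2$. This trajectory is feasible. Using $O(\log H)$ digits in the initial state, we ensure that $\max_j(m_0-\operatorname{Re}\zeta_j)$ stays within $m_0/(100H^2)$ of $m_0\rho$.

*Optimality.* For any feasible trajectory, put $e=1+u_\xi-\|W\|^2\ge0$ and $\mathcal E=\int_0^1e\,dt$. Every $P(W)$ is at most $e$. The states $\delta,m,o,\tau_j,\alpha_j$ therefore differ from those of $W^\circ$ by $O(\mathcal E)$ uniformly. Their inputs differ by $O(\mathcal E)$ in $L^1$.

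All variables are bounded, so $\delta_0\dot\zeta_j-i\tau_j^\circ\zeta_j$ has $L^1$ norm $O(\mathcal E)$. The homogeneous equation preserves $|\zeta_j|$. Variation of constants then gives
$$\sup_t|\zeta_j-\zeta_j^\circ|\le C\mathcal E/\delta_0,\qquad\int_0^1|\dot\zeta_j-\dot\zeta_j^\circ|\,dt\le C\mathcal E/\delta_0^2,\qquad r\ge r^\circ-e-C\mathcal E/\delta_0 .$$

Along $W^\circ$, the variables $\zeta_j,\dot\zeta_j,r$ are $O(m_0/\delta_0)$, and the other components are $O(\sqrt{\delta_0})$. Also $r^\circ\ge0$. Hence
$$\|W\|^2-\|W^\circ\|^2\ge2W^{\circ\top}(W-W^\circ)\ge-B(t),$$
where $B\ge0$ and $\int_0^1B\,dt\le C\sqrt{\delta_0}\,\mathcal E$. The terminal cost of these states likewise decreases by at most $C\sqrt{\delta_0}\,\mathcal E$.

The cost of $(\xi,u_\xi)$ is convex in $u_\xi$. For any input with values in $[-1,0]$, its gradient
$$2u_\xi(t)+2\xi(1)+2\int_t^1\xi\,dt'$$
lies in $[4,16]$. Since $u_\xi-u_\xi^\circ\ge e-B$, the total cost exceeds that of the reference trajectory by at least $(4-C\sqrt{\delta_0})\mathcal E\ge0$. The reference trajectory is therefore optimal.

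*Reduction.* Compare the two signs of $o$. If the instance is unsolvable, $r^\circ$ and $\|W^\circ\|$ are the same for both signs, so the optimal values coincide.

If it is solvable, then $\max_j(m_0-\operatorname{Re}\zeta_j)\le m_0/(16H^2)$ on an interval of length at least $H^{-C}$. On that interval, the positive sign raises $r^\circ$ by at least $m_0/(16H^2)$, and it lowers $r^\circ$ nowhere. The cost of $(\xi,u_\xi)$ cannot decrease, by the gradient bound above. Hence the optimal values differ by at least $H^{-C}$. Two evaluations with $O(\log H)$ correct digits decide the instance. ∎
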